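\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xobst}{\mathcal{X}_{obst}}
\newcommand{\xfree}{\mathcal{X}_{free}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\clr}{\textsc{clr}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

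\title{Rectifiable and Fractal Discontinuities in Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Minimal time function, Discontinuous value function, Rectifiability, Singular trajectories}
\subjclass[2020]{49N60, 93B03, 28A75}

\begin{document}

\begin{abstract}
We ask which control systems confine the discontinuities of clearance (minimum time) to countably many Lipschitz hypersurfaces, for every closed obstacle. We call such systems tame. Our systems are smooth, control--affine and bracket generating on $\RR^n$, with linear growth and compact convex control sets. Their discontinuity sets are Lebesgue null and satisfy Isaacs' barrier equation almost everywhere on any Lipschitz hypersurface, and all of them are tame when $n\le3$. In every dimension, the systems whose velocities span a given real analytic distribution are all tame if and only if its nonconstant singular curves cover no open set. Otherwise one of them has a discontinuity set of Hausdorff dimension at least $n-\frac12$. For an individual analytic system with a polytope of controls, we give a rank test that is necessary for tameness. It is sufficient when $n=4$, and for single--input systems of any dimension whose singular curves of corank at least two cover no open set.
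\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the set of states at which the clearance of a control system from an obstacle is discontinuous. Clearance here means the least time in which the system can reach the obstacle. We assume only that the obstacle is closed, and we ask when the dynamics alone force the discontinuities onto hypersurfaces.

The question arises in motion planning, where clearance measures the safety of a state. For a vehicle that cannot reverse, one state may admit an imminent collision while states arbitrarily close to it admit none. Armstrong, Denny and LeCrone \cite{ADL} proposed studying the fine structure of these discontinuities for general closed obstacles. They identified the discontinuities in free space with an envelope $E$ of propagating waves, showed that $E$ propagates along optimal trajectories, and gave conditions under which a point of the obstacle generates it. Their results do not say how large $E$ can be. The classical picture, due to Isaacs \cite{I65}, is that $E$ consists of barriers: hypersurfaces on whose normals the minimal Hamiltonian vanishes.

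Earlier work supports this picture under additional hypotheses. Semipermeability of nonsmooth barriers goes back to Quincampoix \cite{Q92}. Regularity of semipermeable surfaces \cite{C97} and perimeter bounds for reachable sets \cite{CC06} are known for velocity sets with nonempty interior, which excludes most kinodynamic models. Rectifiability of the non--Lipschitz points of the minimum time to the origin is proved in \cite{CNN} for classes of linear and planar systems. The structure theory of \cite{CMN} requires a continuous value function and a target with an inner ball property. For a single vector field, the measure of the boundary of a swept set is studied in \cite{BCRV}. On the other hand, Carnot groups contain intrinsically regular surfaces of fractional Euclidean dimension \cite{KSC} and monotone sets of infinite Euclidean perimeter \cite{BL}. We find that singular trajectories determine whether such roughness can be carried from an obstacle into free space.

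The paper is organized as follows. Section \ref{sec:def} fixes the setting: smooth, bracket generating, control--affine systems on $\RR^n$, with linear growth and a compact convex control set. We call a system \emph{tame} if, for every closed obstacle, $E$ lies in countably many Lipschitz hypersurfaces.

In Section \ref{sec:bracket}, we show that $E$ always has measure zero and that Isaacs' equation holds at almost every point where $E$ meets a Lipschitz hypersurface (Theorem \ref{thm:Isaacs}). For a tame system, the classical picture is therefore correct for every closed obstacle.

In Section \ref{sec:rect}, we show that $E$ lies in countably many Lipschitz hypersurfaces except for points whose optimal trajectories all carry a half--plane of multipliers (Theorem \ref{thm:rect}). It follows that every system of dimension at most three is tame. Section \ref{sec:fractal} goes the other way. When a corner of a polytopal velocity set generates singular trajectories, we construct a compact obstacle with $\dim E\ge n-\frac12$, an exponent that cannot be raised in general.

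Our main results, in Section \ref{sec:main}, are two necessary and sufficient conditions for real analytic data. Theorem \ref{thm:main1} holds in every dimension: all systems whose velocities span a given distribution are tame exactly when its nonconstant singular curves cover no open set. Theorem \ref{thm:main2} decides the tameness of an individual system with a polytope of controls by a finite rank test. It applies when $n\le4$, and to single--input systems of any dimension whose singular curves of corank at least two cover no open set. In both theorems, failure of tameness already produces an envelope of dimension at least $n-\frac12$. We end with applications. For instance, a car with bounded steering rate fails to be tame precisely when it can stop but cannot reverse.

\section{Definitions and Assumptions}\label{sec:def}

\subsection{General Setting}
Let $n\ge2$. We consider the system
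\begin{equation}\label{eq:sys}
 \dot\pi=f(\pi,u):=f_0(\pi)+\sum_{i=1}^m u_if_i(\pi),\qquad u(t)\in U\subset\RR^m,
\end{equation}
on $\RR^n$, with measurable controls. A trajectory is always understood together with its control.

\begin{ass}[Standing Hypotheses]\mbox{}
\begin{itemize}
\item[\bf(SH1)] The fields $f_0,\dots,f_m$ are $C^\infty$ and grow at most linearly.
\item[\bf(SH2)] The set $U$ is compact and convex, with nonempty interior.
\item[\bf(SH3)] The fields $f_0,\dots,f_m$ and their iterated Lie brackets span $\RR^n$ at every point.
\end{itemize}
\end{ass}

Hypothesis (SH3) does not imply local controllability. We write
\[
 F(x):=f(x,U),\qquad \DD(x):=\spn F(x),\qquad h_F(x,\xi):=\min_{v\in F(x)}\langle v,\xi\rangle .
\]
By (SH2), $\DD$ is the span of $f_0,\dots,f_m$. A \emph{constant--control field} is a field $X=f(\cdot,u)$ with $u\in U$, and $e^{tX}$ is its flow. The reverse reachable set $\R\rho(y)$ consists of the states that \eqref{eq:sys} can steer to $y$ in time less than $\rho$, regardless of obstacles. We use $|\cdot|$ for Lebesgue measure, $\HH^{n-1}$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

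\begin{definition}
Let $\xobst\subset\RR^n$ be closed, with complement $\xfree$.
\begin{enumerate}
\item The \textbf{clearance} $\clr(x)\in[0,\infty]$ is the infimum of the times in which $x$ can be steered to $\xobst$. Its upper semicontinuous envelope is $\clr^*$.
\item The \textbf{envelope} is $E:=\{x\in\xfree:\clr(x)<\clr^*(x)\}$. It is the union, over rational $a<b$, of
\[
 E_{a,b}:=\{x\in\xfree:\ \clr(x)\le a,\ \clr^*(x)\ge b\}.
\]
\item A set is \textbf{rectifiable} if it lies in a countable union of Lipschitz hypersurfaces, that is, of graphs of Lipschitz functions over hyperplanes. No exceptional null set is allowed.
\item The system is \textbf{tame} if $E$ is rectifiable for every closed $\xobst$.
\end{enumerate}
\end{definition}

Let $d(x,y)$ be the minimum time from $x$ to $y$ with velocities in $\co(F\cup-F)$. This distance is comparable to the Carnot--Carath\'eodory distance of $f_0,\dots,f_m$. We denote its open balls by $Q_r(x)$, so that $\R r(x)\subset Q_r(x)$. Euclidean balls are denoted by $B_r(x)$. We use the following known facts.

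\begin{proposition}\label{prop:known}\mbox{}
\begin{enumerate}
\item \cite{WZ98} Clearance is lower semicontinuous, and optimal trajectories exist wherever it is finite. If $x$ can be steered to $y$ in time $\tau$, then $\clr(x)\le\tau+\clr(y)$, with equality along optimal trajectories.
\item \cite{K74}, \cite[Chapter 8]{AS04} For each $y$ and $\rho>0$ there are constant--control fields $X_1,\dots,X_n$ such that
$(t_1,\dots,t_n)\mapsto e^{-t_nX_n}\cdots e^{-t_1X_1}y$
has rank $n$ at some point with all $t_i>0$ and $\sum t_i<\rho$. In particular $\R\rho(y)$ has interior points.
\item \cite{NSW}, \cite[Section 7]{SS18} The following hold uniformly for $x$ in a compact set and small $r$. We have $|Q_{2r}(x)|\le C|Q_r(x)|$. There are smooth embeddings $\Psi_{x,r}:B_1(0)\to\RR^n$ with $\Psi_{x,r}(0)=x$ and Jacobian comparable to $|Q_r(x)|$. The fields $\Psi_{x,r}^*(rf_i)$ are bounded in every $C^k$ norm, and their brackets up to a fixed length span $\RR^n$ with a determinant bounded below.
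\end{enumerate}
\end{proposition}

By (a), $E$ is the set of discontinuities of $\clr$ in $\xfree$, which is the wave envelope of \cite{ADL} for unit running cost. Optimal trajectories are injective and have nonzero velocity almost everywhere, since loops and idle times can be deleted. For a constant--control field $X$ and $s\ge0$,
\begin{equation}\label{eq:mono}
 \clr(x)\le s+\clr(e^{sX}x),\qquad \clr^*(x)\le s+\clr^*(e^{sX}x).
\end{equation}
Finally, if $\varphi$ is smooth, the points where $\varphi$ vanishes to finite order form a rectifiable set. Indeed, each such point is a regular zero of $\varphi$ or of one of its partial derivatives. In particular, the zero set of a nonzero analytic function is rectifiable.

\subsection{Singular Trajectories}

\begin{definition}
An \textbf{adjoint arc} along a trajectory $\pi$ is a solution of $\dot q=-D_xf(\pi,u)^Tq$. It is a \textbf{multiplier} if
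\[
 \langle q,\dot\pi\rangle=h_F(\pi,q)=0\qquad\text{almost everywhere.}
\]
The multipliers form a convex cone. The trajectory is \textbf{singular} if this cone contains a line, and \textbf{degenerate} if it properly contains a line.
\end{definition}

Thus $\pi$ is singular exactly when some nonzero adjoint arc satisfies $p(t)\perp\DD(\pi(t))$ for all $t$. It is degenerate when it also has a multiplier independent of $p$. For an adjoint arc $q$ and a smooth field $Y$,
\begin{equation}\label{eq:bracket}
 \tfrac{d}{dt}\langle q,Y(\pi)\rangle=\langle q,[f(\cdot,u(t)),Y](\pi)\rangle .
\end{equation}

By an \textbf{analytic distribution} we mean the pointwise span $\DD$ of finitely many real analytic, bracket generating fields on $\RR^n$. A \textbf{system on $\DD$} is a system satisfying (SH1)--(SH3) with $\spn F=\DD$. It need not be analytic. Let $\Omega$ be the open set where $\DD$ has maximal rank $r$. Its complement is rectifiable.

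In a local frame $Y_1,\dots,Y_r$ of $\DD$, a Lipschitz curve $\pi$ in $\Omega$ is a \textbf{singular curve of corank at least $c$} if there are independent arcs $p_1,\dots,p_c$ with
\begin{equation}\label{eq:lift}
 \dot\pi=\sum_i w_iY_i(\pi),\qquad \dot p_j=-\sum_i w_iDY_i(\pi)^Tp_j,\qquad p_j\perp\DD(\pi).
\end{equation}
For smooth coefficients $w_i(\cdot)$ and $p\perp\DD(x)$ we have
\begin{equation}\label{eq:frame}
 D\Big(\sum_i w_iY_i\Big)(x)^Tp=\sum_i w_i(x)DY_i(x)^Tp .
\end{equation}
Hence the definition does not depend on the frame. Likewise, a trajectory in $\Omega$ of any system on $\DD$ is singular exactly when \eqref{eq:lift} holds with $c=1$. We let
\[
 \Sigma_c(\DD)\subset\Omega
\]
be the union of all nonconstant singular curves of corank at least $c$.

\section{Consequences of Bracket Generation}\label{sec:bracket}

Without (SH3), the envelope need not resemble a barrier.

\begin{ex}
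In $\RR^2$ take $F\equiv\{(0,1)\}$ and $\xobst=K\times\{0\}$, where $K$ is a Cantor set of positive length. Then $E=K\times(-\infty,0)$ has positive area. It meets each horizontal line below the obstacle in positive length, although $h_F$ vanishes on neither normal of that line.
\end{ex}

We rule this out with a scale--invariant form of Krener's theorem. Related density estimates for monotone sets in Carnot groups appear in \cite{BL}.

\begin{lemma}\label{lem:volume}
For each compact $K$ there is $c>0$ such that $|\inte\R r(x)|\ge c|Q_r(x)|$ for all $x\in K$ and all sufficiently small $r$, uniformly in $x$.
\end{lemma}

\begin{proof}
Suppose the ratio tends to zero along a sequence $(x_l,r_l)$. By Proposition \ref{prop:known}(c), a subsequence of the fields $\Psi_{x_l,r_l}^*(r_lf_i)$ converges in $C^\infty_{loc}$ to a bracket generating family. Apply Proposition \ref{prop:known}(b) to the limit at $0$, with $\rho<1$ so small that the flows stay in $B_{1/2}(0)$. The corresponding compositions of flows for index $l$ converge in $C^1$. For large $l$ their images therefore contain a fixed open ball $B$. Then $\Psi_{x_l,r_l}(B)$ is an open subset of $\R{r_l}(x_l)$ with measure comparable to $|Q_{r_l}(x_l)|$, a contradiction.
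\end{proof}

\begin{theorem}\label{thm:Isaacs}
Let $\xobst$ be closed. Then $|E|=0$. Moreover, let $S$ be any Lipschitz hypersurface. At $\HH^{n-1}$--almost every $x\in E\cap S$, one of the unit normals $\nu$ of $S$ satisfies
\[
 h_F(x,\nu)=0.
\]
At almost every such point where $F(x)\not\subset\nu^\perp$, clearance has approximate limit $\clr(x)$ from the side $-\nu$ and approximate limit $\clr^*(x)$ from the side $\nu$.
\end{theorem}

\begin{proof}
If $x\in E_{a,b}$ and $r<b-a$, then $\clr^*<b$ on $\inte\R r(x)$. By Lemma \ref{lem:volume}, no point of $E_{a,b}$ is a density point for the balls $Q_r$. Lebesgue measure is locally doubling for these balls, so $|E_{a,b}|=0$. Hence $|E|=0$.

Up to an $\HH^{n-1}$--null set, $S$ is covered by countably many $C^1$ hypersurfaces with the same normals, so we may assume that $S$ is $C^1$. There is nothing to prove where $F(x)\subset\nu^\perp$. Near any other point we can orient $S$ and choose a constant--control field $X$ so that $\langle X,\nu\rangle>0$. We use the $C^1$ coordinates $(z,s)\mapsto e^{sX}z$, with $z\in S$.

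\medskip\noindent\textbf{Claim.} $h_F(x,\nu)=0$ almost everywhere on $E\cap S$.

Otherwise there is a compact set $P\subset E_{a,b}\cap S$ of positive measure on which $h_F(x,\nu)$ has a fixed nonzero sign. There is then $\kappa>0$ such that, for all $x\in P$ and small $t>0$, some point $y_x$ satisfies
\[
 d(x,y_x)\le t,\qquad s(y_x)\ge\kappa t,\qquad \clr(y_x)\le a+t.
\]
If the sign is positive, every velocity increases $s$, and we follow an optimal trajectory from $x$ for time $t$. If it is negative, we follow backward a constant--control field that minimizes $\langle\cdot,\nu\rangle$ at $x$.

Fix $\kappa'\in(0,1)$ so small that $A_x:=\inte\R{\kappa't}(y_x)$ lies in $\{s>0\}$. We have $A_x\subset Q_{2t}(x)$, and $\clr^*\le a+2t$ on $A_x$. On the other hand, \eqref{eq:mono} gives $\clr^*(z,s)\ge b-s$ for $z\in P$ and $s>0$. For small $t$ it follows that
\[
 A_x\subset(P_{Ct}\setminus P)\times(0,Ct),
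\]
where $P_{Ct}$ is the $Ct$--neighborhood of $P$ in $S$. Since $P$ is compact, the set on the right has measure $o(t)$.

Choose a maximal subset $\{x_i\}$ of $P$ that is $4t$--separated for $d$. The sets $A_{x_i}$ are disjoint, and the balls $Q_{5t}(x_i)$ cover $P\times(0,t)$. Doubling and Lemma \ref{lem:volume} give
\[
 t\,\HH^{n-1}(P)\le C\sum_i|Q_{5t}(x_i)|\le C'\sum_i|A_{x_i}|=o(t).
\]
This contradiction proves the Claim.

\medskip
By Lusin's theorem, it suffices to verify the limits at a density point $x$ of a compact set $P\subset E\cap S$ on which $\clr$ and $\clr^*$ are continuous, as maps into $[0,\infty]$. For $z\in P$ and $s>0$, \eqref{eq:mono} gives
\[
 \clr(z,-s)\le\clr(z)+s,\qquad \clr^*(z,s)\ge\clr^*(z)-s.
\]
These points have density one on the respective sides of $S$ at $x$. Semicontinuity supplies the opposite bounds, and $\clr=\clr^*$ almost everywhere in $\xfree$.
\end{proof}

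\section{Rectifiable Discontinuities}\label{sec:rect}

A \emph{truncated cone} is an open set
$\Gamma=\{h:0<\|h\|<\theta,\ \|h/\|h\|-e\|<\theta\}$,
with $\|e\|=1$ and $0<\theta<1$. For nonsingular trajectories the next proposition is a standard use of the variational cone. In the singular case we sweep out a cone with a moving hypersurface. Hypersurfaces through the endpoint of a corank one trajectory are also used in \cite{T01,R23}.

\begin{proposition}\label{prop:cone}
Suppose a nondegenerate trajectory steers $x$ to $y$ in time $\tau>0$. For every $\varepsilon>0$ there is a truncated cone $\Gamma$ with $x+\Gamma\subset\R{\tau+\varepsilon}(y)$.
\end{proposition}

\begin{proof}
For $v\in L^\infty([0,\tau];\RR^{m+1})$, let $\Phi(\zeta,v):=\gamma(0)$, where $\dot\gamma=\sum_{i=0}^mv_if_i(\gamma)$ and $\gamma(\tau)=\zeta$. The map $\Phi$ is $C^1$, and each $\Phi(\cdot,v)$ is a diffeomorphism. Let $\mathcal W$ be the convex cone of those $v$ with values in $\{\lambda(1,u):\lambda\ge0,\ u\in U\}$. For $v\in\mathcal W$, a change of time shows that $\Phi(\zeta,v)$ can be steered to $\zeta$ in time $\int v_0$.

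The given trajectory $\pi$ corresponds to $w=(1,u)$. Put $A:=D_v\Phi(y,w)$, and let $K$ be the convex cone generated by $A(\mathcal W-w)$. Every adjoint arc satisfies
\[
 \langle q(0),Av\rangle=-\int_0^\tau\sum_iv_i\langle q,f_i(\pi)\rangle\,dt.
\]
Testing with $v\in w+\mathcal W$ and with $v=0$ shows that the polar cone of $K$ consists exactly of the initial values of multipliers. By hypothesis, this polar cone either contains no line or is a line.

In the first case $K$ has interior points. Choose $v^1,\dots,v^n\in\mathcal W$ such that the vectors $A(v^j-w)$ form a basis. Then $a\mapsto\Phi(y,w+\sum a_j(v^j-w))$ is a local diffeomorphism at $0$. The image of a small cube $[0,r]^n$ contains a truncated cone at $x$ and lies in $\R{\tau+\varepsilon}(y)$.

In the second case $K$ is convex and dense in a hyperplane, so it equals that hyperplane. Choose affine coordinates with $x=0$ and $K=\RR^{n-1}\times\{0\}$, scaled so that $A(v^{j,\pm}-w)=\pm e_j$ for some $v^{j,\pm}\in\mathcal W$ and all $j<n$. For small $a\in\RR^{n-1}$ set
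\[
 w^a:=w+\sum_j|a_j|\,(v^{j,\operatorname{sgn}a_j}-w)\in\mathcal W,\qquad G(\zeta,a):=\Phi(\zeta,w^a).
\]
There are $r>0$ and a neighborhood $O$ of $y$ such that the following hold for $\zeta\in O$ and $\|a\|\le r$: the map $a\mapsto G(\zeta,a)-(a,0)$ is $\frac14$--Lipschitz, $\|G(\zeta,0)\|\le r/4$, and $\int w^a_0<\tau+\varepsilon/2$. By the contraction principle, for each $\|b\|\le r/4$ there is a unique $\|a\|\le r$ for which $G(\zeta,a)$ has the form $(b,\eta)$. The height $\eta=\eta(\zeta,b)$ is continuous, and $|\eta(y,b)|\le\|b\|/3$.

Choose $\rho<\varepsilon/2$ with $\R\rho(y)\subset O$. By Proposition \ref{prop:known}(b) there is $\zeta_0\in\inte\R\rho(y)$. Let $a_0$ be such that $G(\zeta_0,a_0)$ lies on the vertical axis. Since $G(\cdot,a_0)$ is an open map, some $\zeta_1\in\R\rho(y)$ is sent to a nonzero point of that axis. Thus $\eta(\zeta_1,0)\ne0$, and we may assume that it is positive. For every sufficiently small $(b,c)$ with $c>\|b\|$,
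\[
 \eta(y,b)<c<\eta(\zeta_1,b).
\]
The set $\R\rho(y)$ is connected, so $\eta(\zeta,b)=c$ for some $\zeta$ in it. Hence $(b,c)$ can be steered to $\zeta$, and then to $y$, in total time less than $\tau+\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:rect}
Let $\xobst$ be closed. Let $E_0$ be the set of $x\in E$ that some nondegenerate trajectory steers, in a time $\tau>0$, to a state $y$ with
\[
 \tau+\clr(y)<\clr^*(x).
\]
Then $E_0$ is rectifiable. For $x\in E\setminus E_0$, every initial arc of every optimal trajectory from $x$ is degenerate.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cone}, each point of $E_0$ belongs to one of the sets
\[
 P_{c,\Gamma}:=\{x:\ \clr^*(x)>c,\ \ \clr\le c\text{ on }x+\Gamma\},
\]
where $c$ is rational and $\Gamma$ ranges over a fixed countable family of truncated cones. If $x\in P_{c,\Gamma}$, then $\clr^*\le c$ on the open set $x+\Gamma$, which therefore misses $P_{c,\Gamma}$. So the short chords of $P_{c,\Gamma}$ make an angle bounded below with the axis of $\Gamma$, and every subset of small diameter lies in a Lipschitz graph. The last assertion holds because $\tau+\clr(y)=\clr(x)$ along optimal trajectories.
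\end{proof}

\begin{corollary}\label{cor:three}
If $n\le3$, every system satisfying {\rm(SH1)--(SH3)} is tame.
\end{corollary}

\begin{proof}
Consider all minors of matrices whose columns are among the $f_i$ and their iterated brackets. Outside a rectifiable set $Z$, any such minor that vanishes at a point is flat there, that is, vanishes to infinite order. By Theorem \ref{thm:rect}, it suffices to show that an optimal trajectory $\pi$ from $x\in E\setminus Z$ is not singular.

Choose a basis $Y_1(x),\dots,Y_k(x)$ of $\DD(x)$ among the $f_i$. We may assume $k<n$. Let $\mathcal M$ be the module of germs $\sum a_jY_j+R$ with $R$ flat at $x$. By Cramer's rule, $\mathcal M$ contains every $f_i$, and every bracket whose value at $x$ lies in $\DD(x)$. If $k\le1$, or if $k=2$ and $[Y_1,Y_2](x)\in\DD(x)$, then $\mathcal M$ is closed under brackets, contradicting (SH3). So $n=3$, $k=2$, and $Y_1,Y_2,[Y_1,Y_2]$ form a frame near $x$.

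Suppose that a nonzero adjoint arc $p$ annihilates $\DD(\pi)$. Then $\langle p,[Y_1,Y_2]\rangle$ is bounded away from zero for small $t$. Write $f(\cdot,u)=a_1Y_1+a_2Y_2+R$, where $R$ is flat at $x$ uniformly in $u$. By \eqref{eq:bracket},
\[
 0=a_1\langle p,[Y_1,Y_2]\rangle+\langle p,[R,Y_2]\rangle,
\]
and there is a similar identity for $a_2$. Hence $\|\dot\pi\|\le C\|\pi-x\|$ for small $t$. By Gronwall's lemma $\pi$ is initially constant, which contradicts optimality.
\end{proof}

\begin{ex}
Countably many hypersurfaces are needed even for the Galaga system $\dot x_1=u$, $\dot x_2=1$, $|u|\le1$, of \cite{ADL}. Let $g$ be nondecreasing and left continuous, with a dense set of jumps, and take $\xobst=\{x_2\ge g(x_1+x_2)\}$. The quantity $x_1+x_2$ never decreases along trajectories and is constant for $u=-1$. Thus $\clr(x)=g(x_1+x_2)-x_2$ in $\xfree$, and $E$ is a dense union of rays there.
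\end{ex}

\section{Fractal Discontinuities}\label{sec:fractal}

When $U$ is a polytope, we have $F=\co\{X_1,\dots,X_k\}$, where the \textbf{vertex fields} $X_j$ are the constant--control fields of the vertices. The construction below uses a function that is monotone along trajectories and rough in a transverse direction. Its level sets are analogous to the surfaces of Kirchheim and Serra Cassano \cite{KSC}. We estimate their dimension by the energy method for random series \cite{K85}.

\begin{theorem}\label{thm:fractal}
Let $U$ be a polytope, and let $X$ be a vertex field with $X(x_0)\ne0$. Assume the following near $x_0$.
\begin{itemize}
\item[\bf(H1)] There is $\xi\perp X(x_0)$ such that each vertex field $X_j$ either is a multiple of $X$ at all points near $x_0$ or satisfies $\langle\xi,X_j(x_0)\rangle>0$.
\item[\bf(H2)] There is a smooth field of hyperplanes $H\supset\DD$ that is invariant under the flow of $X$.
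\end{itemize}
Then some compact obstacle has $\dim E\ge n-\frac12$.
\end{theorem}

\begin{proof}
Put $N=n-1$. Choose coordinates $(y,t)\in V:=B_{3\delta}(0)\times(-\delta,\delta)\subset\RR^N\times\RR$, centered at $x_0$, in which $X=\partial_t$. By (H2), $H=\alpha(y)^\perp\times\RR$ for a smooth unit field $\alpha$, which we extend to a bounded Lipschitz map on $\RR^N$. Let $\bar X_j$ be the $y$--component of $X_j$, and regard the covector $\xi$ as an element of $\RR^N$. By (H1), for small $\delta$ there is $\kappa>0$ with $\langle\xi,\bar X_j\rangle\ge\kappa\|\bar X_j\|$ on $V$ for every $j$. Every trajectory in $V$ therefore satisfies
\begin{equation}\label{eq:horiz}
 \dot y\perp\alpha(y),\qquad\langle\xi,\dot y\rangle\ge\kappa\|\dot y\|.
\end{equation}
By (SH3) and (H1), some $Y:=\bar X_j(\cdot,0)$ is nonzero at $0$. Its integral curves also satisfy \eqref{eq:horiz}. Fix a small closed ball $B\subset B_\delta(0)$ inside a flow box of $Y$.

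Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $l\ge1$, $r=2^{-l}$, $z\in r\mathbb Z^N$ and $j\in\mathbb Z$, set
\[
 \psi_{l,z,j}(y):=r\,\chi\Big(\frac{\langle\alpha(z),y-z\rangle}{r^2}-j\Big)\prod_{i=1}^N\chi\Big(\frac{y_i-z_i}{r}\Big).
\]
For fixed $l$ the supports have bounded overlap. On the support we have $\|\alpha(z)-\alpha(y)\|\le Cr$, so $|\partial_v\psi_{l,z,j}(y)|\le C\|v\|$ whenever $v\perp\alpha(y)$. Take independent random variables $\omega_{l,z,j}$, uniform on $[-1,1]$, and define the continuous function
\[
 g(y):=\langle\xi,y\rangle+\varepsilon\sum_{l\ge1}l^{-2}\sum_{z,j}\omega_{l,z,j}\,\psi_{l,z,j}(y).
\]
We fix $\varepsilon>0$ so small that, for every $\omega$, the function $g$ increases along any curve satisfying \eqref{eq:horiz} by at least $\kappa/2$ times its length.

\medskip\noindent\textbf{Claim.} For some $\omega$ and $c$, the set $K:=B\cap\{g=c\}$ has $\dim K\ge N-\frac12$.

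Fix $y,y'\in B$ with $\sigma:=|\langle\alpha(y),y'-y\rangle|>0$. For each $l$ choose $z,j$ with $\psi_{l,z,j}(y)=r$. If $\psi_{l,z,j}(y')\ne0$, then $\|y'-y\|\le Cr$ and $|\langle\alpha(z),y'-y\rangle|\le2r^2$, so $\sigma\le C_0r^2$. For the least $l$ with $C_04^{-l}<\sigma$, the coefficient of $\omega_{l,z,j}$ in $g(y)-g(y')$ is thus $\varepsilon l^{-2}2^{-l}$. Conditioning on the other variables gives, for $0<\eta<\frac12$ and $\lambda>0$,
\begin{equation}\label{eq:prob}
 \mathbb P\big(|g(y)-g(y')|<2\lambda\big)\le C\lambda l^22^l\le C_\eta\lambda\,\sigma^{-1/2-\eta}.
\end{equation}

Let $\mu_{c,\lambda}$ be Lebesgue measure on $B\cap\{|g-c|<\lambda\}$ divided by $2\lambda$, and let $I_\beta(\mu):=\iint\|y-y'\|^{-\beta}\,d\mu\,d\mu$. By Fubini's theorem and \eqref{eq:prob},
\[
 \mathbb E\int_\RR I_\beta(\mu_{c,\lambda})\,dc\le C_\eta\int_B\int_B\frac{dy'\,dy}{\|y'-y\|^\beta\,|\langle\alpha(y),y'-y\rangle|^{1/2+\eta}}.
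\]
The right side does not depend on $\lambda$ and is finite when $\beta+\frac12+\eta<N$. Let $\lambda\to0$ along a sequence. By Fatou's lemma we can fix $\omega$ such that, for almost every $c$,
\[
 \liminf I_\beta(\mu_{c,\lambda})<\infty\qquad\text{for all rational }0<\beta<N-\tfrac12 .
\]
Since $g$ increases at a definite rate along $Y$, the image under $g$ of Lebesgue measure on $B$ is absolutely continuous. We can therefore choose such a $c$ for which the masses of $\mu_{c,\lambda}$ have a positive finite limit. For each $\beta$, a subsequential weak limit is a nonzero measure on $K$ of finite $\beta$--energy. Hence $\dim K\ge\beta$ \cite[Chapter 8]{M95}, which proves the Claim.

\medskip
Take $\xobst:=(B\cap\{g\le c\})\times\{0\}$. Choose $0<\tau<\delta/2$ so that trajectories starting in $B_{2\delta}(0)\times(-\delta/2,\delta/2)$ remain in $V$ for time $\tau$. If $y\in K$ and $-\tau<t<0$, following $X$ gives $\clr(y,t)\le|t|<\tau$. Moving along $Y$ produces points $y'$ arbitrarily near $y$ with $g(y')>c$. A trajectory from $(y',t)$ keeps $g>c$ while it is in $V$, so $\clr(y',t)\ge\tau$. Hence $E\supset K\times(-\tau,0)$, and $\dim E\ge\dim K+1\ge n-\frac12$.
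\end{proof}

\begin{ex}[The exponent cannot be raised]
For $n\ge4$ let
\[
 F=\co\{\partial_1,\ \partial_2+x_1\partial_3,\ \partial_4,\dots,\partial_n\}.
\]
Theorem \ref{thm:fractal} applies with $X=\partial_4$ and $H=\DD$. We check that $\dim E\le n-\frac12$ for every obstacle.

Let $W$ be the average of the vertex fields. Its trajectories are nonsingular and have interior controls, so the free--time endpoint map is a submersion along them. Thus $\R2(0)$ contains a neighborhood of $e^{-W}0$. The system is left invariant on the product of the Heisenberg group with $\RR^{n-3}$, and it is homogeneous when $x_3$ has weight two. Consequently
\[
 B_{cs^2}(e^{-sW}x)\subset\R{2s}(x)\qquad(0<s\le1),
\]
locally uniformly in $x$. If $y$ and $e^{-sW}y$ both lie within $\delta$ of $E_{a,b}$, and $2s<b-a$, it follows that $s^2\le C\delta$. By Fubini's theorem, the $\delta$--neighborhood of a bounded part of $E_{a,b}$ has measure $O(\delta^{1/2})$. This gives the bound.
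\end{ex}

\section{Characterization of Tame Systems}\label{sec:main}

\subsection{Systems on a Given Distribution}
We first show that singular curves either stay in a rectifiable set or foliate an open set. Subanalytic stratifications adapted to singular curves are developed in \cite{BPR}. We prove the simple statement that we need.

\begin{lemma}\label{lem:dichotomy}
Let $\DD$ be an analytic distribution and $c\ge1$. Exactly one of the following holds.
\begin{enumerate}
\item $\Sigma_c(\DD)$ is rectifiable.
\item On some nonempty open subset of $\Omega$ there are a nonvanishing smooth section $L$ of $\DD$ and $c$ independent smooth one--forms that annihilate $\DD$ and are invariant under the flow of $L$. This open set lies in $\Sigma_c(\DD)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The last sentence of (b) follows from \eqref{eq:frame}, so the alternatives exclude each other. Assume that (b) fails. Cover $\Omega$ by countably many balls $O$ such that $\DD$ has an analytic frame near $\overline O$. Write \eqref{eq:lift} as $\dot z=V_w(z)$, where $z=(x,p_1,\dots,p_c)$ ranges over
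\[
 M_0:=\{z:\ x\in O,\ \ p_1,\dots,p_c\perp\DD(x)\text{ independent}\}.
\]
Call a set definable if it is globally subanalytic. Definable sets are closed under first--order constructions and admit definable selections. They have finite partitions into analytic manifolds on which a given definable map is analytic, and taking closures preserves their dimension \cite{DM96}.

\medskip\noindent\textbf{Claim.} For each definable $M\subset M_0$ there is a definable $Z(M)\subset\RR^n$, of dimension less than $n$, such that every solution of \eqref{eq:lift} has $\pi(t)\in Z(M)$ at almost every $t$ with $z(t)\in M$ and $w(t)\ne0$.

We use induction on $\dim M$, starting from the empty set. We may assume that $M$ is a manifold. At almost every time with $z(t)\in M$, the velocity $\dot z(t)$ is tangent to $M$. So we need only consider the definable set
\[
 M':=\{z\in M:\ V_w(z)\in T_zM\text{ for some }w\ne0\}.
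\]
Select such a $w=w(z)$ definably. There is a definable $M''\subset M'$, open in $M$ and possibly empty, on which $w(\cdot)$ is analytic and for which $\dim(M'\setminus M'')<\dim M$.

Suppose the projection of $M''$ to $\RR^n$ has dimension $n$. By Sard's theorem the projection is a submersion at some $z_0\in M''$. The field $V_{w(z)}(z)$ is tangent to $M''$ and has nonzero projection. Choose an $(n-1)$--dimensional submanifold of $M''$ through $z_0$ whose tangent space, together with this field, projects onto $\RR^n$. Its local flow--out is a graph $x\mapsto(x,p_1(x),\dots,p_c(x))$. The projected field $L$ and the forms $p_j$ then satisfy (b), by \eqref{eq:frame}.

The projection of $M''$ therefore has dimension less than $n$. We take $Z(M)$ to be its union with $Z(M'\setminus M'')$, which proves the Claim.

\medskip
A singular curve in $O$ of corank at least $c$ has zero velocity almost everywhere outside the closed set $\overline{Z(M_0)}$. If it is nonconstant, it therefore lies entirely in that set, which is rectifiable. Every point of $\Sigma_c(\DD)$ lies on such a curve in one of the balls $O$. This proves (a).
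\end{proof}

\begin{theorem}\label{thm:main1}
For an analytic distribution $\DD$ on $\RR^n$, the following are equivalent.
\begin{enumerate}
\item Every system on $\DD$ is tame.
\item Every system on $\DD$ has $\dim E<n-\frac12$ for every compact obstacle.
\item The set $\Sigma_1(\DD)$ covered by nonconstant singular curves has empty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). If (c) holds, then $\Sigma_1(\DD)$ is rectifiable by Lemma \ref{lem:dichotomy}. For $x\in(E\cap\Omega)\setminus\Sigma_1(\DD)$, a short initial arc of an optimal trajectory is nonconstant and lies in $\Omega$, so it is nonsingular. Theorem \ref{thm:rect} now gives (a).

If (c) fails, take $L$ and an invariant form $p$ from Lemma \ref{lem:dichotomy}(b). Complete $L$ to a frame $L,Y_2,\dots,Y_r$ of $\DD$ near a point $x_0$. Let $\chi$ be a cutoff function, compactly supported where this frame is defined and equal to $1$ near $x_0$. Let $Z_1,\dots,Z_s$ be the fields defining $\DD$, multiplied by positive smooth functions so as to be bounded. Then
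\[
 F:=\co\{\chi L,\ \chi Y_2,\dots,\chi Y_r,\ (1-\chi)Z_1,\dots,(1-\chi)Z_s\}
\]
is a system on $\DD$ whose control set is a simplex. Near $x_0$ its nonzero vertex fields are $L,Y_2,\dots,Y_r$. Thus (H1) and (H2) hold with $X=\chi L$ and $H=\ker p$. By Theorem \ref{thm:fractal}, (b) fails.
\end{proof}

\subsection{A Rank Test for Individual Systems}
When singular curves do cover an open set, the answer depends on where their velocities lie in $F$.

\begin{definition}
Let the fields $f_i$ be analytic and let $U$ be a polytope. A vertex field $X$ is a \textbf{corner field} if there are a point $x_0$ with $X(x_0)\ne0$ and a vector $\xi\perp X(x_0)$ such that
\[
 \langle\xi,X_j(x_0)\rangle>0\qquad\text{for every vertex field with }X_j\wedge X\not\equiv0 .
\]
A vertex field $X$ \textbf{passes the rank test} if, for at least one $x$,
\begin{equation}\label{eq:test}
 \spn\{\ad_X^lX_j(x):\ 0\le l<n,\ 1\le j\le k\}=\RR^n .
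\end{equation}
\end{definition}

If $m=1$, both vertex fields are corner fields, because (SH3) makes them independent at some point.

\begin{theorem}\label{thm:main2}
Let the fields $f_i$ be analytic and let $U$ be a polytope. If a corner field fails the rank test, then some compact obstacle has $\dim E\ge n-\frac12$. Suppose in addition that either
\begin{enumerate}
\item $m=1$ and $\Sigma_2(\DD)$ has empty interior, or
\item $n\le4$.
\end{enumerate}
Then the system is tame if and only if every corner field passes the rank test.
\end{theorem}

\begin{proof}
Let $X$ be a corner field that fails the test, and put $\Delta^s:=\spn\{\ad^l_XX_j:l\le s,\ j\le k\}$. The corner condition is open in $x_0$, so we may assume that $\Delta^0,\dots,\Delta^{n-1}$ have constant rank near $x_0$. These $n$ ranks lie between $1$ and $n-1$, so $\Delta^s=\Delta^{s+1}$ for some $s$. Then $\Delta^s$ is a proper distribution that contains $\DD$ and is invariant under the flow of $X$. In a flow box of $X$ we can enlarge it to an invariant field of hyperplanes. Theorem \ref{thm:fractal} now applies.

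Assume from here on that every corner field passes the test, and fix a closed obstacle. By Theorem \ref{thm:rect}, it suffices to show that every $x\in E$ outside some rectifiable set belongs to $E_0$.

\medskip\noindent\textbf{Proof under (a).} By analyticity and Lemma \ref{lem:dichotomy}, we may assume that $x\in\Omega\setminus\Sigma_2(\DD)$ and that \eqref{eq:test} holds near $x$ for both vertex fields. Suppose that a short initial arc of an optimal trajectory from $x$ is degenerate. Let $p\perp\DD$ be a nonzero adjoint arc and $q$ an independent multiplier.

Suppose the control equals a vertex, with field $X$, on a set $I$ of positive measure. An absolutely continuous function that vanishes almost everywhere on $I$ has zero derivative almost everywhere on $I$. Repeated use of \eqref{eq:bracket} thus gives $\langle p,\ad_X^lX_j\rangle=0$ almost everywhere on $I$, contradicting \eqref{eq:test}. So the control is interior to $U$ almost everywhere, which forces $q\perp\DD$. But then $x\in\Sigma_2(\DD)$, a contradiction. Hence $x\in E_0$.

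\medskip\noindent\textbf{Proof under (b).} By Corollary \ref{cor:three} we may take $n=4$. After discarding zero sets of analytic functions, we may assume that any given finite family of analytic fields, and each of its subfamilies, has constant rank on a ball $O$ around $x$.

If $\DD$ has rank four, no trajectory in $O$ is singular. Rank at most one is excluded by (SH3). Put $H:=\DD$ if the rank is three, and $H:=\DD+[\DD,\DD]$ if it is two. By (SH3), $H$ has rank three and is not integrable. The bracket therefore defines a nonzero skew form $H\times H\to\RR^4/H$, whose kernel is a line. After shrinking $O$, this line is spanned by an analytic field $\ell$, and $[\ell,H]\subset H$. Countably many local choices of $\ell$ suffice, so we may also assume that every subfamily of $\{\ell,X_j,[\ell,X_j]:j\le k\}$ has constant rank on $O$.

\medskip\noindent\textbf{Claim 1.} A singular trajectory in $O$ with almost everywhere nonzero velocity is tangent to $\ell$.

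Let $p\perp\DD$ be a nonzero adjoint arc. In rank two, applying \eqref{eq:bracket} to a frame of $\DD$ gives $p\perp H$. In either rank, applying it to a frame of $H$ shows that $\dot\pi$ lies in the kernel of the skew form. This proves Claim 1.

\medskip
We may therefore assume that an optimal trajectory from $x$ begins along an integral curve of $\ell$. Since it is injective, we can orient $\ell$ so that it passes through $y_\sigma:=e^{\sigma\ell}x$ for all small $\sigma>0$. In particular $\clr(y_\sigma)\le\clr(x)$. By Carath\'eodory's theorem, at some point of this arc $\ell$ is a positive combination of independent vertex fields. By constancy of ranks, $\ell$ stays in their span on $O$, and no coefficient can vanish. Hence
\begin{equation}\label{eq:rep}
 \ell=\sum_{j\in I}\lambda_jX_j\qquad\text{on }O,
\end{equation}
with positive analytic coefficients $\lambda_j$.

Let $J$ index the vertex fields that are not multiples of $\ell$, and let $\bar X_j\ne0$, for $j\in J$, be their classes in the plane $H/\RR\ell$.

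\medskip\noindent\textbf{Claim 2.} The convex hull of $\{\bar X_j(x):j\in J\}$ contains $0$.

Otherwise some $\xi\perp\ell(x)$ is positive on every $X_j(x)$ with $j\in J$. Then \eqref{eq:rep} forces $I\cap J=\emptyset$. For $i\in I$, the field $X_i$ is a nonzero multiple of $\ell$. By analyticity $X_j\wedge X_i\equiv0$ for all $j\notin J$, so $X_i$ is a corner field. All the fields $\ad_{X_i}^lX_j$ lie in $H$ on $O$. By analyticity again, $X_i$ fails the rank test. This contradiction proves Claim 2.

\medskip\noindent\textbf{Claim 3.} A nondegenerate trajectory steers $x$ to $y_\sigma$ in time $O(\sigma)$.

First follow $\ell$ with the control given by \eqref{eq:rep}, after normalizing the coefficients. A multiplier $q$ of this trajectory is nonnegative on every vertex field and annihilates $\ell$. It thus annihilates each $X_j$ with $j\in I$. As in \eqref{eq:frame}, it then solves the adjoint equation of $\ell$, up to a change of time.

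By Claim 2, either three of the $\bar X_j(x)$ positively span the plane, or two of them, $\bar X_a(x)$ and $\bar X_b(x)$, point in opposite directions. Either situation persists near $x$, the second by constancy of ranks. In the first situation $q\perp H$. In the second, $q\perp X_a$, and differentiation gives $q\perp[\ell,X_a]$. If $\ell,X_a,[\ell,X_a]$ are independent, then again $q\perp H$. In both of these cases the multipliers lie in a line, so the trajectory is nondegenerate.

In the remaining case, $\spn\{\ell,X_a\}$ is integrable and contains $X_b$. Choose coordinates on the leaf through $x$ with $x=0$ and $\ell=\partial_1$. The curve
\[
 s\mapsto\big(s,\ s(\sigma-s)\big),\qquad0\le s\le\sigma,
\]
joins $x$ to $y_\sigma$. The fields $X_a$ and $X_b$ lie on opposite sides of $\ell$ in the leaf. For small $\sigma$, the velocity of the curve is therefore a nonnegative combination of $\ell,X_a,X_b$ with bounded coefficients. By \eqref{eq:rep}, a change of time makes the curve a trajectory of duration $O(\sigma)$. It is not tangent to $\ell$, so it is nonsingular by Claim 1. This proves Claim 3.

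\medskip
Since $\clr(y_\sigma)\le\clr(x)<\clr^*(x)$, taking $\sigma$ small gives $x\in E_0$.
\end{proof}

\begin{remark}
The corank condition in (a) holds when $n=5$ and brackets of length at most three span $\RR^5$ at some point. Indeed, on an open dense set, \eqref{eq:bracket} then shows that the arcs $p_j$ of a nonconstant singular curve annihilate a common four--dimensional space at almost every time of motion. It also holds for generic distributions in any dimension \cite{CJT}. We do not claim that the rank test is sufficient outside (a) and (b), and we do not classify individual systems with curved control sets when $n\ge4$. Theorems \ref{thm:Isaacs} and \ref{thm:rect} still apply in those cases.
\end{remark}

\begin{ex}
We close with some applications.
\begin{enumerate}
\item \textbf{(Standard Models)} The Galaga, generalized Galaga and Dubins systems of \cite{ADL} are tame by Corollary \ref{cor:three}. So is every fully actuated system $\dot z=v$, $\dot v=a(z,v)+G(z,v)u$ with $G$ invertible that satisfies (SH1) and (SH2). Indeed, an adjoint arc annihilating $\DD$ has $p_v\equiv0$, and then $p_z=-\dot p_v\equiv0$. For these systems and any closed obstacle, $E$ is rectifiable and satisfies Isaacs' equation $\HH^{n-1}$--almost everywhere.

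\item \textbf{(Contact and Odd Rank Distributions)} An analytic contact distribution has no nonconstant singular curves, so every system on it is tame. Suppose instead that $\DD$ has odd maximal rank $r<n$. The skew matrix $\langle p,[Y_i,Y_j]\rangle$ always has a kernel. On an open set of pairs $(x,p)$ with $p\perp\DD(x)$, we can choose a nonzero $w$ smoothly in that kernel and solve \eqref{eq:lift}. Thus $\Sigma_1(\DD)$ has interior points, and some system on $\DD$ has an envelope of dimension at least $n-\frac12$.

\item \textbf{(Car with Bounded Steering Rate)} On $\RR^4$, for a parameter $v_0<1$, consider
\[
 \dot x_1=v\cos x_3,\quad\dot x_2=v\sin x_3,\quad\dot x_3=vx_4,\quad\dot x_4=w,
\]
with $v\in[v_0,1]$ and $|w|\le1$. Put $A:=(\cos x_3,\sin x_3,x_4,0)$. The vertex fields are $vA\pm\partial_4$ with $v\in\{v_0,1\}$, and
\[
 [\partial_4,A]=\partial_3,\qquad[\partial_4,\partial_3]=0,\qquad[A,\partial_3]=(\sin x_3,-\cos x_3,0,0).
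\]
A vertex field thus passes the rank test exactly when $v\ne0$. If $v_0=0$, then $\pm\partial_4$ are corner fields. By Theorem \ref{thm:main2}, the car is tame if and only if $v_0\ne0$. When $v_0=0$, some compact obstacle in its state space produces discontinuities on a set of measure zero and Hausdorff dimension at least $7/2$.
\end{enumerate}
\end{ex}

\end{document}
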